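# Conformal Prediction-Set Length under Training Contamination: Exact Breakdown and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration contamination can make split conformal intervals arbitrarily long once its level reaches the miscoverage level $\alpha$. Existing length bounds for training contamination assume a form of stability that excludes breakdown. We remove this assumption in a regression model with known symmetric log-concave noise, an arbitrary covariate distribution, and any function class of finite pseudo-dimension. With clean calibration data and Huber training contamination $\delta_1$, unions of $k$ intervals break down exactly at $\delta_1/(1-\delta_1)=(4k-2)\alpha$. General prediction sets never break down. For noise such as Gaussian or Laplace, we determine their minimax excess length up to absolute constants, for every $\delta_1<1$. The excess is negligible relative to the noise scale precisely when $\delta_1=o(\sqrt\alpha)$. For uniform noise we also obtain the sharp leading constant. The upper bounds use split conformal prediction, the lower bounds hold for all procedures, and all results allow joint training and calibration contamination.

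## 1 Introduction

A regression prediction is more useful when it comes with a set of plausible responses. Split conformal prediction builds such a set by fitting a score on a training sample and choosing a threshold on a calibration sample (Vovk et al., 2005). For a test point exchangeable with the calibration data, the resulting set $\widehat C$ satisfies
$$
\mathbb P\bigl(Y_{\rm new}\in\widehat C(X_{\rm new})\bigr)\ge1-\alpha .
$$
This guarantee survives any corruption of the training distribution. The cost of such corruption appears in the length of the set.

Zhang et al. (2026) study this length under Huber contamination at level $\delta_1$ in training and $\delta_2$ in calibration. They show that the calibration stage breaks down exactly at $\delta_2=\alpha$. For the training stage, their upper bound assumes that replacing $j$ of $n$ observations moves the predictor by $O(j/n)$ at every covariate value. Their lower bound concerns a model without covariates. Neither result says how much training contamination can be tolerated when covariates are present and the learner is unrestricted.

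We answer this question. Let $g$ be the noise density, and put
$$
a=\frac{\alpha-\delta_2}{1-\delta_2},\qquad h=\frac1{\sqrt{1-\delta_1}}-1,\qquad \sigma=\frac1{g(0)},\qquad \Lambda=\frac{g(0)}{g(q_+)},
$$
where $[-q_+,q_+]$ has noise probability $1-a$. The benchmark $2q_+$ is the worst-case length under calibration contamination when the regression function is known. For small $\delta_1$, $h\approx\delta_1/2$. We make four contributions.

- **The minimax excess length.** For all $\delta_1<1$, $\delta_2<\alpha\le1/4$ and $\Lambda\ge2$, the minimax length exceeds $2q_+$ by
$$
\Theta\!\left(\sigma h\sqrt\Lambda+\frac{\sigma h^2}{a}\right).
$$
The two stages therefore interact, through a term of order $\delta_1^2/(\alpha-\delta_2)$ for small $\delta_1$. The attaining score does not use $\delta_1$.

- **A sharp constant.** For uniform noise, the excess lies between $\sigma h^2/(4a)$ and $\sigma h^2/(4a)+2\sigma h$.

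- **Exact breakdown for unions of intervals.** Unions of $k$ intervals have finite minimax length if $\delta_1/(1-\delta_1)<(4k-2)a$, and infinite minimax length if the inequality is reversed.

- **A dominating conditional density.** The contaminated conditional law is arbitrary and cannot be estimated. We learn a conditional density that dominates the clean one in the same way, with sample size nearly linear in the pseudo-dimension. All our upper bounds follow from this result.

## 2 Related Work

**Conformal prediction and efficiency analysis.** For clean data, short sets can be obtained from density level sets (Lei and Wasserman, 2014) or by minimizing volume (Le Bars and Humbert, 2025). Gao et al. (2025) optimize over unions of $k$ intervals. Wang et al. (2023) use the distance to several random centers as a score. We show that, under training contamination, the number of intervals matters even when the clean conditional law is unimodal.

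**Conformal prediction under contamination.** Barber et al. (2023) and Clarkson et al. (2024) analyze contaminated calibration data. Cholaquidis et al. (2026) study the population stability of a score based on the half-mass radius. The work closest to our setting is Zhang et al. (2026), whose two-stage model we adopt. They compare a stable learner with its own population version and obtain a bound that is additive in the two stages. We compare every procedure with the interval centered at the true regression function.

**Learning with malicious noise.** The work closest in technique concerns binary classification with noiseless clean labels. There the optimal error is $\delta_1/(1-\delta_1)$ for deterministic classifiers (Kearns and Li, 1993) and half as much for randomized ones (Cesa-Bianchi et al., 1999; Blanc, 2026). Our threshold for $k=1$ contains the same factor one half. Like Blanc (2026) and Klivans et al. (2026), our learner responds to a distribution over candidate functions. We treat noisy real responses and an unbounded loss, and one learned density serves all our scores. Our lower bound makes many clean laws produce the same contaminated law. This extends the method of Kearns and Li (1993), and a many-law matching also appears in Diakonikolas et al. (2026).

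**List decoding.** A small trusted sample can select from a short list learned from untrusted data (Charikar et al., 2017; Chen et al., 2025). In regression, such lists require anti-concentrated covariates (Karmalkar et al., 2019). We make no assumption on the covariates.

## 3 Preliminaries and Setups

### 3.1 Preliminaries on Split Conformal Prediction

A *prediction rule* is a measurable family of sets $C(x,u)\subseteq\mathbb R$. The argument $u$ permits randomization: every calibration or test point receives its own $U\sim\mathrm{Unif}[0,1]$. Let $P_0$ be the clean law, with covariate marginal $P_X$. With $|\cdot|$ denoting Lebesgue measure, define
$$
\mathrm{Len}(C)=\mathbb E_{P_X}|C(X,U)|,\qquad \mathrm{Cov}_P(C)=\mathbb P_P\bigl(Y\in C(X,U)\bigr),\qquad \mathrm{Miss}(C)=1-\mathrm{Cov}_{P_0}(C).
$$
Split conformal prediction fits a score $s(x,y,u)$ on a training sample $\mathcal D_1$ of size $n_1$. It outputs $\widehat C(x,u)=\{y:s(x,y,u)\le\widehat q\}$. Here $\widehat q$ is the $\lceil(n_2+1)(1-\alpha)\rceil$-th smallest score in a calibration sample $\mathcal D_2$ of size $n_2$, or $+\infty$ if this rank exceeds $n_2$.

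**Assumption 3.1 (Location model).** Under $P_0$, $Y=f(X)+\xi$ with $\xi$ independent of $X$. The density $g$ of $\xi$ is known, symmetric and log-concave. The function $f$ lies in a known class $\mathcal F$ of pseudo-dimension at most $d$, where $d\ge1$. That is, the sets $\{(x,y):y\le f'(x)\}$, $f'\in\mathcal F$, have VC dimension at most $d$. The law $P_X$ is arbitrary and unknown.

We adopt the usual measurability conventions for VC classes. Write $T(z)=\mathbb P(|\xi|>z)$ and $q(t)=T^{-1}(t)$, so that $q_+=q(a)$.

### 3.2 Training and Calibration Contamination

The samples $\mathcal D_1\sim P_1^{n_1}$ and $\mathcal D_2\sim P_2^{n_2}$ are independent, with
$$
P_1=(1-\delta_1)P_0+\delta_1Q_1,\qquad P_2=(1-\delta_2)P_0+\delta_2Q_2
$$
and arbitrary joint laws $Q_1,Q_2$. Throughout, $0\le\delta_1<1$ and $0\le\delta_2<\alpha\le1/4$. Put
$$
M=\frac1{1-\delta_1}=(1+h)^2,\qquad \kappa=M-1=\frac{\delta_1}{1-\delta_1}.
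$$
A *procedure* is any possibly randomized map from $(\mathcal D_1,\mathcal D_2)$ to a prediction rule.

**Definition 3.1 (Minimax length).** Fix $g,\alpha,\delta_1,\delta_2$. A number $L$ is *attainable* if for every $\epsilon>0$ there is an $n_2$ with the following property. For every class $\mathcal F$ of finite pseudo-dimension there are an $n_1$ and a procedure such that, for all $P_X,f,Q_1,Q_2$, with probability at least $1-\epsilon$,
$$
\mathrm{Cov}_{P_2}(\widehat C)\ge1-\alpha-\epsilon\qquad\text{and}\qquad\mathrm{Len}(\widehat C)\le L+\epsilon. \tag{1}
$$
Let $\mathfrak L$ be the infimum of the attainable values, with $\inf\emptyset=\infty$. Define $\mathfrak L_k$ in the same way for rules whose sets are unions of at most $k$ intervals.

The coverage requirement is the one that conformal calibration provides. When $\delta_2=0$, it is coverage under the clean law. The calibration size may not grow with $d$, since otherwise a procedure could discard $\mathcal D_1$ and train on $\mathcal D_2$.

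## 4 Robustness Analysis Under Contamination

### 4.1 Finite-Sample Upper Bound

For $n_1\ge3$, $\gamma\in(0,1)$ and a sufficiently large absolute constant $c_0$, set
$$
\epsilon_n=c_0M\left(\frac{d\log n_1}{n_1}\right)^{1/4}+\sqrt{\frac{\log(2/\gamma)}{2n_2}}+\frac2{n_2}.
$$

#### 4.1.1 Training-Side Error

Suppose that $P_1$ has a conditional density $p_1$. Then $g(y-f(x))\le V(x)p_1(y\mid x)$, where $1/V(x)$ is the fraction of clean observations at $x$. This fraction can be arbitrarily small, but $\mathbb E_{P_X}V\le M$. The next theorem gives a learnable substitute for $p_1$.

**Theorem 4.1 (Dominating conditional density).** *Under Assumption 3.1, there is a learner that maps $\mathcal D_1$ to a conditional density $\widehat p$, does not use $\delta_1$, and has the following property. For every $Q_1$, with probability at least $1-n_1^{-2}$, there is a function $V\ge1$ such that*
$$
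\mathbb E_{P_X}V(X)\le M+\epsilon_n,\qquad P_0\bigl(g(Y-f(X))>V(X)\,\widehat p(Y\mid X)\bigr)\le\epsilon_n. \tag{2}
$$

The function $V$ is used only in the analysis.

#### 4.1.2 Calibration-Side Error

By the following standard lemma, it suffices to exhibit one good sublevel set of the score.

**Lemma 4.1 (Calibration).** *Given $\mathcal D_1$, the following hold with probability at least $1-\gamma$. First, $\mathrm{Cov}_{P_2}(\widehat C)\ge1-\alpha-\epsilon_n$. Second, $\widehat C$ is contained in every sublevel set $C$ of the score with $\mathrm{Miss}(C)\le a-2\epsilon_n$.*

#### 4.1.3 Joint Length Bound

Write $g_\theta=g(\cdot-\theta)$. Let $\widehat\theta(x)$ minimize the total variation distance $\mathrm{TV}(\widehat p(\cdot\mid x),g_\theta)$ over $\theta$. We use the deterministic score
$$
s(x,y)=-\max\Bigl\{T\bigl(|y-\widehat\theta(x)|\bigr),\ \ \sigma a\sqrt\Lambda\,\bigl(\widehat p(y\mid x)-g_{\widehat\theta(x)}(y)\bigr)\Bigr\}. \tag{3}
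$$
Each sublevel set is an absolute-residual interval together with the responses at which $\widehat p$ substantially exceeds the fitted noise density.

**Theorem 4.2 (Length under joint contamination).** *Suppose that Assumption 3.1 holds and $\epsilon_n\le a/20$. For all $Q_1,Q_2$, with probability at least $1-n_1^{-2}-\gamma$, split conformal prediction with score (3) satisfies $\mathrm{Cov}_{P_2}(\widehat C)\ge1-\alpha-\epsilon_n$ and*
$$
\mathrm{Len}(\widehat C)\le2q_++c_1\sigma\left(h\sqrt\Lambda+\frac{h^2}a+\frac{M\epsilon_n}a\right),
$$
*where $c_1$ is an absolute constant.*

**Remark 4.1 (Density level sets).** Thresholding the contaminated density does not give this rate, even when that density is known. Take Gaussian noise, no covariates and $\delta_2=0$. Let $Q_1$ be uniform on a remote interval of length slightly below $\kappa\sigma\Lambda$. There the density of $P_1$ exceeds $(1-\delta_1)g(q_+)$, so the level set with clean coverage $1-\alpha$ contains the whole interval. The excess is about $\kappa\sigma\Lambda$, with $\Lambda$ in place of $\sqrt\Lambda$.

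### 4.2 A Joint Minimax Lower Bound

**Theorem 4.3 (Lower bound).** *For every symmetric log-concave $g$,*
$$
\mathfrak L\ge2q_++\frac{\sigma h^2}{4a}.
$$
*If $\Lambda\ge2$, then also $\mathfrak L\ge2q_++\sigma h\sqrt\Lambda/4$. Both bounds hold already for linear regression, and even if the procedure is given $P_1$ exactly.*

The condition $\Lambda\ge2$ holds for Laplace noise, and for Gaussian noise when $\alpha\le0.2$. Since $\Lambda\le1/a$ always holds, Theorems 4.2 and 4.3 give the following.

**Corollary 4.1 (Square-root law).** *If $\Lambda\ge2$, then $\mathfrak L-2q_+\asymp\sigma(h\sqrt\Lambda+h^2/a)$, with absolute constants. For any $\Lambda$, along any sequence of parameters, $(\mathfrak L-2q_+)/\sigma\to0$ if and only if $\delta_1/\sqrt a\to0$.*

In the least favorable example, the training data at a covariate value show one heavy mode and $m$ light modes. The heavy mode may be the clean one. Alternatively, a light mode may be clean, and the covariate value is then rarer than it appears. Producing an uncertainty $(\nu_j)$ over the modes uses $(\sum_j\sqrt{\nu_j})^2$ of the budget $M$. If the light modes have total probability $2a$, the budget allows $m\approx h^2/(2a)$, and half of their mass must be covered.

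### 4.3 Sharp Constants and Exact Breakdown

#### 4.3.1 Uniform Noise

The constant $1/4$ in the first bound of Theorem 4.3 cannot be increased. It is attained by dividing the learned density by a uniform variable, a device also used in the randomized Markov inequality (Ramdas and Manole, 2023).

**Theorem 4.4 (Sharp constant).** *If $\xi$ is uniform on $[-\sigma/2,\sigma/2]$, then*
$$
\frac{h^2}{4a}\le\frac{\mathfrak L-2q_+}{\sigma}\le\frac{h^2}{4a}+2h .
$$
*The upper bound is attained by split conformal prediction with score $-\widehat p(y\mid x)/u$, which uses neither $\delta_1$ nor $\delta_2$.*

In particular, $\mathfrak L\sim\sigma h^2/(4a)$ as $a\to0$, for every fixed $\delta_1\in(0,1)$.

#### 4.3.2 Unions of $k$ Intervals

**Theorem 4.5 (Exact breakdown threshold).** *For every $k\ge1$,*
$$
\mathfrak L_k<\infty\ \text{ if }\ \kappa<(4k-2)a,\qquad\qquad \mathfrak L_k=\infty\ \text{ if }\ \kappa>(4k-2)a .
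$$
*In the first case, finite length is attained by split conformal prediction whose score is the distance to the nearest of at most $k$ random centers.*

For $k=1$, this score is the absolute residual of a randomized predictor. The second case applies to every interval-valued method, including conformalized quantile regression and adaptive residual scores.

**Remark 4.2 (Nominal-level correction).** Barber et al. (2023) obtain marginal clean coverage $1-\alpha$ by calibrating at level $\alpha(1-\delta_2)$. Our results then apply with $a=\alpha-\delta_2/(1-\delta_2)$, provided this is positive. The breakdown boundary becomes
$$
\frac1{4k-2}\cdot\frac{\delta_1}{1-\delta_1}+\frac{\delta_2}{1-\delta_2}=\alpha .
$$

## 5 Conclusion and Future Work

Without a stability assumption, prediction intervals tolerate training contamination of about $2\alpha$, and each further interval raises the tolerated odds by $4\alpha$. General sets stay close to the oracle length until the contamination is of order $\sqrt\alpha$, and they have finite length at every level below one. Our length bounds assume a known noise law, and our learner is not claimed to be computationally efficient. The optimal sampling error and the boundary case of Theorem 4.5 remain open.

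## Appendix A: Proofs

We rescale the response so that $\sigma=1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

The tail of a log-concave density is log-concave. Hence the hazard rate $2g/T$ is nondecreasing on $\{z\ge0:T(z)>0\}$, and it equals $2$ at zero. It follows that $T(z)\le g(z)$, $T(z)\le e^{-2z}$ and $1\le\Lambda\le1/a$. We use three consequences:
$$
\mathbb P\bigl(g(\xi)<t\bigr)\le t\qquad(t>0), \tag{4}
$$
$$
\mathrm{TV}(g_\theta,g_{\theta'})=1-T(|\theta-\theta'|/2)\ge1-e^{-|\theta-\theta'|}, \tag{5}
$$
$$
2q(t)\le2q_++a\Lambda\log(a/t)\qquad(0<t\le a). \tag{6}
$$
For (4), let $z$ decrease to $\inf\{z\ge0:g(z)<t\}$ in $T(z)\le g(z)$. The equality in (5) follows from symmetry and unimodality. For (6), the hazard rate beyond $q_+$ is at least $2/(a\Lambda)$.

### A.1 Proof of Theorem 4.1

The following lemma is a capped version of the allocation program of Eisenberg and Gale (1959).

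**Lemma A.1 (Allocation).** *Let $G_1,\dots,G_K$ be densities on $\mathbb R$, let $w_1,\dots,w_K>0$ sum to one, and let $H\ge1$. There are functions $\phi_j:\mathbb R\to[0,H]$ with $\sum_jw_j\phi_j\equiv1$, and a function $p\ge0$ with $\int p\le1$, such that the numbers $V_j=\int\phi_jG_j$ are positive and*
$$
\int_{\{G_j>V_jp\}}G_j\le V_j/H\qquad\text{for every }j.
$$

*Proof.* The feasible $(\phi_j)$ form a weak-* compact subset of $(L^\infty)^K$ that contains $\phi_j\equiv1$. Maximize the weak-* continuous function $\prod_jV_j^{w_j}$ over this set. The maximum is at least one, so every $V_j$ is positive. On the null set where a constraint fails, redefine every $\phi_j$ to be one.

Put $p(y)=\min\{G_j(y)/V_j:\phi_j(y)>0\}$. Then
$$
\int p=\sum_jw_j\int\phi_jp\le\sum_jw_j\int\phi_jG_j/V_j=1 .
$$

We claim that $\phi_j=H$ almost everywhere on $\{G_j>V_jp\}$. Otherwise there are an index $l$, a number $c>0$ and a set $A$ of positive measure on which $G_j/V_j>G_l/V_l$, $\phi_j<H-c$ and $\phi_l>c$. For small $t>0$, add $t\mathbf 1_A/w_j$ to $\phi_j$ and subtract $t\mathbf 1_A/w_l$ from $\phi_l$. This preserves feasibility. The logarithm of the objective has derivative $\int_A(G_j/V_j-G_l/V_l)>0$ at $t=0$, a contradiction.

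The claim gives $V_j\ge H\int_{\{G_j>V_jp\}}G_j$. ∎

When $G_j=g_{\theta_j}$, the objective is jointly continuous in $(\phi,w,\theta)$. The measurable maximum theorem therefore lets us choose $\phi_j$ and $p$ measurably in $(w,\theta,y)$.

*Proof of Theorem 4.1.* Put $\rho=(d\log n_1/n_1)^{1/4}$ and $N=\lfloor n_1/2\rfloor$. We may assume $\rho\le1$, since otherwise (2) holds with $V\equiv1$.

**Step 1: a finite set of candidates.** Let $A_{f'}=\{(x,y):y\le f'(x)\}$. Keep one function from $\mathcal F$ for each trace of these sets on the first $N$ observations. By Sauer's lemma, this gives $f_1,\dots,f_K$ with $K\le n_1^d$. Let $f_*$ be the candidate with the same trace as $f$.

We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of VC dimension at most $d$ and $N$ i.i.d. points, with probability at least $1-\gamma'$, every member containing none of the points has probability $O((d\log(2N)+\log(1/\gamma'))/N)$. Apply it to $\{A_{f'}\triangle A_f:f'\in\mathcal F\}$. With probability at least $1-n_1^{-2}/2$, we get $P_1(A_{f_*}\triangle A_f)\lesssim\rho^4$.

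Given $X=x$, the $P_0$-probability of this set is $\frac12\bigl(1-T(|f(x)-f_*(x)|)\bigr)$. By (5) and $P_0\le MP_1$,
$$
\mathbb E_{P_X}\mathrm{TV}(g_{f(X)},g_{f_*(X)})\lesssim M\rho^4. \tag{7}
$$

**Step 2: multiplicative weights.** Let $(X_i,Y_i)$, $1\le i\le N$, be the next $N$ observations. Set $H=\rho^{-2}$, $\eta=\rho^3/4$ and $w_{1j}=1/K$.

In round $i$, for every $x$, apply Lemma A.1 to the densities $g_{f_j(x)}$ and the weights $w_{ij}$. This gives $\phi_{ij}(x,y)$, $V_{ij}(x)$ and $p_i(y\mid x)$. Then apply the Prod update of Cesa-Bianchi et al. (2007):
$$
w_{i+1,j}=w_{ij}\bigl(1+\eta(\phi_{ij}(X_i,Y_i)-1)\bigr).
$$
The weights remain positive. They still sum to one, because $\sum_jw_{ij}\phi_{ij}\equiv1$. Hence $z_i=\eta(\phi_{i*}(X_i,Y_i)-1)$ satisfies $\prod_i(1+z_i)\le K$.

Let $\mu_i=\int\phi_{i*}\,dP_1$. We have $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, and $(\phi_{i*}-1)^2\le H\phi_{i*}+1$. Therefore
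$$
\mathbb E\Bigl[\frac1{1+z_i}\Bigm|\text{past}\Bigr]\le e^{-r_i},\qquad r_i=\eta(\mu_i-1)-2\eta^2(H\mu_i+1).
$$
So $\prod_i\bigl(e^{r_i}/(1+z_i)\bigr)$ has mean at most one. By Markov's inequality, with probability at least $1-n_1^{-2}/2$,
$$
\sum_ir_i\le\log(2Kn_1^2)\lesssim N\rho^4 .
$$
Divide by $\eta N$ and use $2\eta H=\rho/2$. This gives $N^{-1}\sum_i\mu_i\le1+O(\rho)$.

Put $\bar V=N^{-1}\sum_iV_{i*}$. Using (7), $\phi_{i*}\le H$ and $P_0\le MP_1$,
$$
\mathbb E_{P_X}\bar V\le\frac MN\sum_i\mu_i+O(HM\rho^4)\le M+O(M\rho). \tag{8}
$$

**Step 3: averaging.** Let $\bar p=N^{-1}\sum_ip_i$. The learner outputs $\widehat p=\bar p+(1-\int\bar p\,dy)\,g$.

Fix $x$, and let $\chi(y)$ be the fraction of rounds with $g_{f_*(x)}(y)\le V_{i*}(x)p_i(y\mid x)$. By Cauchy–Schwarz,
$$
\bar V\widehat p\ge\Bigl(\frac1N\sum_i\sqrt{V_{i*}p_i}\Bigr)^2\ge\chi^2g_{f_*(x)} .
$$
Lemma A.1 gives $\int(1-\chi^2)g_{f_*(x)}\le2\int(1-\chi)g_{f_*(x)}\le2\bar V/H$. Together with (7) and (8), this yields
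$$
\mathbb E_{P_X}\int\bigl(g_{f(X)}-\bar V\widehat p\bigr)_+\,dy\lesssim M\rho^2. \tag{9}
$$

Define $V=(1+\rho)\max\{1,\bar V\}$. The inner integral in (9) is at least $(1-\bar V)_+$. Thus (8) and (9) give $\mathbb E_{P_X}V\le M+O(M\rho)$.

Wherever $g_{f(x)}>V\widehat p$, we have $g_{f(x)}\le(1+1/\rho)(g_{f(x)}-\bar V\widehat p)$. By (9), this event has $P_0$-probability $O(M\rho)$. This proves (2). ∎

In the remaining upper bounds we work on the event (2) and write
$$
b(x)=\int_{\{g_{f(x)}>V(x)\widehat p(\cdot\mid x)\}}g_{f(x)},\qquad\text{so that}\qquad\mathbb E_{P_X}b\le\epsilon_n .
$$

### A.2 Proof of Lemma 4.1

Let $F$ be the distribution function of the score under $P_2$, and $\widehat F$ its empirical version. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\gamma$,
$$
\sup|\widehat F-F|\le\sqrt{\log(2/\gamma)/(2n_2)} .
$$
The first claim follows from $\widehat F(\widehat q)\ge1-\alpha$.

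For the second claim, note that $(1-\delta_2)(1-a)=1-\alpha$. A sublevel set with $\mathrm{Miss}\le a-2\epsilon_n$ therefore has $P_2$-coverage at least $1-\alpha+\epsilon_n$. It contains at least $n_2(1-\alpha)+2\ge\lceil(n_2+1)(1-\alpha)\rceil$ calibration points, so its threshold is at least $\widehat q$. ∎

### A.3 Proof of Theorem 4.2

The minimizer $\widehat\theta(x)$ exists because the distance is continuous in $\theta$, is below one somewhere, and tends to one at infinity. We take the smallest minimizer.

Put $\zeta=1/(a\sqrt\Lambda)\ge1$. For $0<t\le a$, let $\tau=\zeta t\le1$. The sublevel set of (3) at $-t$ is
$$
C_t(x)=\widehat I\cup\{\widehat p-g_{\widehat\theta}\ge\tau\},\qquad \widehat I=[\widehat\theta-q(t),\widehat\theta+q(t)].
$$
Fix $x$, suppress it from the notation, and write $\theta=f(x)$ and $v=1-1/V+b$.

**Step 1: length at $x$.** Since $\int\min(\widehat p,g_\theta)\ge(1-b)/V$, we have
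$$
\mathrm{TV}(\widehat p,g_{\widehat\theta})\le\mathrm{TV}(\widehat p,g_\theta)\le v .
$$
By Markov's inequality,
$$
|C_t(x)|\le2q(t)+v/\tau. \tag{10}
$$

**Step 2: miscoverage at $x$.** We show that
$$
\int_{C_t(x)^c}g_\theta\le t+16(V-1)(t+\tau)+8b. \tag{11}
$$
This is trivial if $b>1/8$, so assume $b\le1/8$. Outside a set of $g_\theta$-mass $b$, every $y\notin C_t(x)$ satisfies
$$
g_\theta(y)<V\bigl(g_{\widehat\theta}(y)+\tau\bigr). \tag{12}
$$

Suppose first that $V>8/7$. Inequality (12) implies $g_\theta<2Vg_{\widehat\theta}$ or $g_\theta<2V\tau$. Outside $\widehat I$, the first alternative has $g_\theta$-mass at most $2Vt$. By (4), the second has mass at most $2V\tau$. Since $V\le8(V-1)$, (11) follows.

Now suppose that $V\le8/7$, so that $v\le1/4$. By (5) and Step 1, $1-e^{-|\theta-\widehat\theta|}\le2v\le1/2$. Hence $|\theta-\widehat\theta|\le3v$.

Let $I=[\theta-q(t),\theta+q(t)]$ and $B=I\setminus\widehat I$. Then $|B|\le3v$ and $\int_Bg_{\widehat\theta}\le t$. Reflection about $(\theta+\widehat\theta)/2$ shows that $(I\cup\widehat I)^c$ has $g_\theta$-mass $t-\int_Bg_{\widehat\theta}$. Applying (12) on $B$ gives
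$$
\int_{C_t(x)^c}g_\theta\le t-\int_Bg_{\widehat\theta}+b+V\int_B(g_{\widehat\theta}+\tau)\le t+b+(V-1)t+3Vv\tau .
$$
Since $Vv=V-1+Vb$ and $3V\tau\le4$, (11) follows again.

**Step 3: choice of level.** Put $\kappa'=\kappa+\epsilon_n$ and
$$
t=\frac{a-10\epsilon_n}{1+32\kappa'\zeta}.
$$
Averaging (11) gives $\mathrm{Miss}(C_t)\le t(1+32\kappa'\zeta)+8\epsilon_n=a-2\epsilon_n$. By Lemma 4.1, $\widehat C\subseteq C_t$.

Since $\epsilon_n\le a/20$, (6) and the definition of $t$ give
$$
2q(t)\le2q_++20\Lambda\epsilon_n+32\kappa'\sqrt\Lambda,\qquad \frac1\tau\le2\sqrt\Lambda+\frac{64\kappa'}a .
$$
Jensen's inequality gives $\mathbb Ev\le\delta_1+2\epsilon_n$. Averaging (10) and using $\Lambda\le1/a$,
$$
\mathrm{Len}(\widehat C)-2q_+\lesssim\kappa\sqrt\Lambda+\frac{\kappa\delta_1}a+\frac{M\epsilon_n}a .
$$
Finally, $\kappa=2h+h^2$, $\sqrt\Lambda\le1/a$ and $\kappa\delta_1=\kappa^2/M\le4h^2$. ∎

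### A.4 Proof of Theorem 4.3

Fix an integer $m\ge1$, a weight $0<w<1/m$ and a probability $0<\pi\le1$. Let $\nu=(\nu_0,\dots,\nu_m)$ equal $(1-mw,w,\dots,w)$ with probability $\pi$, and $(1,0,\dots,0)$ otherwise. Define its cost by
$$
S=\mathbb E\Bigl(\sum_j\sqrt{\nu_j}\Bigr)^2=1+\pi\Bigl[2m\sqrt{w(1-mw)}+m(m-1)w\Bigr]. \tag{13}
$$
For $\lambda,D>0$, let
$$
\beta(\nu)=\inf_{A\subseteq\mathbb R}\Bigl\{|A|+\lambda\sum_j\nu_j\,\mathbb P(jD+\xi\notin A)\Bigr\}.
$$
Taking $A=\emptyset$ shows that $\beta(\nu)\le\lambda$.

**Lemma A.2 (Reduction to a mixture).** *If $S<M$, then $\mathfrak L\ge\mathbb E\beta(\nu)-\lambda a$. The same holds for $\mathfrak L_k$ if the infimum defining $\beta$ is restricted to unions of at most $k$ intervals.*

*Proof.* **Step 1: clean laws with a common contamination.** Let the covariate space be the standard basis $e_1,\dots,e_{2N}$ of $\mathbb R^{2N}$, and let $\mathcal F$ be the linear functions. Give the first $N$ indices the vector $\nu_i=(1-mw,w,\dots,w)$ and the weight $\omega_i=\pi/N$. Give the others $\nu_i=(1,0,\dots,0)$ and $\omega_i=(1-\pi)/N$. Put
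$$
s_i=\sum_j\sqrt{\nu_{ij}},\qquad u_{ij}=\omega_is_i\sqrt{\nu_{ij}},\qquad P_1=\frac1S\sum_{i,j}u_{ij}\,\mathrm{Dirac}(e_i)\otimes g_{jD}.
$$
This is a probability law because $\sum_{i,j}u_{ij}=S$.

Draw independent indices $J_i$ with $\mathbb P(J_i=j)=\sqrt{\nu_{ij}}/s_i$. For any function $\ell$,
$$
\mathbb E\bigl[u_{iJ_i}\ell(J_i)\bigr]=\omega_i\sum_j\nu_{ij}\ell(j). \tag{14}
$$
Define the random clean law
$$
P_0=\frac1Z\sum_iu_{iJ_i}\,\mathrm{Dirac}(e_i)\otimes g_{J_iD},\qquad Z=\sum_iu_{iJ_i}.
$$
It satisfies Assumption 3.1 with $f(e_i)=J_iD$.

We have $\mathbb EZ=1$ and $u_{ij}\le\sqrt{m+1}/N$. Hence the event $E=\{Z\ge S/M\}$ has probability tending to one as $N\to\infty$. On $E$ we have $P_0\le MP_1$, so $P_1=(1-\delta_1)P_0+\delta_1Q_1$ for some $Q_1$.

**Step 2: calibration contamination.** Suppose that some $L<\mathbb E\beta(\nu)-\lambda a$ is attainable. Choose $\epsilon\in(0,1/2)$ with
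$$
L':=L+\epsilon+\lambda(a+2\epsilon)<\mathbb E\beta(\nu),
$$
and take the corresponding $n_2$ from Definition 3.1.

Let $W$ be the uniform law on an interval of length $(L+\epsilon)/\epsilon$, and set $Q_2=P_X\otimes W$. If (1) holds, then $\mathrm{Cov}_{Q_2}(\widehat C)\le\epsilon$, and hence $\mathrm{Miss}(\widehat C)\le a+2\epsilon$. Thus (1) implies
$$
\mathrm{Len}(\widehat C)+\lambda\,\mathrm{Miss}(\widehat C)\le L'. \tag{15}
$$

**Step 3: a fixed rule rarely satisfies (15).** For a rule $C$ that does not depend on $J$, put
$$
\ell_i(j)=\mathbb E\min\{|C(e_i,U)|,\lambda\}+\lambda\,\mathbb P\bigl(jD+\xi\notin C(e_i,U)\bigr)\in[0,2\lambda].
$$
Since $\beta\le\lambda$, the truncation preserves the bound $\sum_j\nu_{ij}\ell_i(j)\ge\beta(\nu_i)$.

If $C$ satisfies (15), then $\sum_iu_{iJ_i}(\ell_i(J_i)-L')\le0$. By (14), this sum has mean at least $\mathbb E\beta(\nu)-L'>0$. Its terms are independent and bounded by a constant divided by $N$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-cN}$, where $c>0$ depends on neither $N$ nor $C$.

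**Step 4: change of measure.** The law $\bar P=(1-\delta_2)P_1+\delta_2P_{1,X}\otimes W$ does not depend on $J$, where $P_{1,X}$ is the covariate marginal of $P_1$. On $E$ we have $P_2\le M\bar P$.

If the data were drawn from $P_1^{n_1}\otimes\bar P^{n_2}$, the output would be independent of $J$, and Step 3 would apply. Under the actual law, the probability that both $E$ and (15) hold is therefore at most $M^{n_2}e^{-cN}$, for every $n_1$. Attainability makes this probability at least $(1-\epsilon)\mathbb P(E)$. Letting $N\to\infty$ gives a contradiction. ∎

*Proof of Theorem 4.3.* Let $\Psi(\lambda)=\int\min(1,\lambda g)$. This function is nondecreasing and concave, with
$$
\Psi(\lambda)=\lambda\ \text{ for }\lambda\le1,\qquad\Psi(\Lambda)=2q_++\Lambda a .
$$
By (4), its right derivative is at most $1/\lambda$.

Every rule satisfies $\mathrm{Len}+\Lambda\,\mathrm{Miss}\ge\Psi(\Lambda)$. With the $Q_2$ of Step 2, this gives $\mathfrak L\ge2q_+$, which settles $h=0$. Assume now that $h>0$.

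For unrestricted sets, $\beta(\nu)=\int\min(1,\lambda\sum_j\nu_jg_{jD})$. Keep only the $j$-th term on $[jD-D/2,jD+D/2]$ and let $D\to\infty$. Whenever $S<M$, Lemma A.2 gives
$$
\mathfrak L\ge(1-\pi)\Psi(\lambda)+\pi\bigl[\Psi(\lambda(1-mw))+m\Psi(\lambda w)\bigr]-\lambda a. \tag{16}
$$
If $m=\lceil\bar m\rceil$ and $\pi=\bar m/m$ for a real number $\bar m>0$, then (13) gives
$$
S<(1+\bar m\sqrt w)^2. \tag{17}
$$

**The first bound.** Put $z=h^2/(4a^2)$ and $\lambda=\Lambda+z$.

- If $z\ge1$, take $\bar m=2az=h\sqrt z$ and $w=1/\lambda$. Then $m\le\lceil z/2\rceil\le z$, and (17) gives $S<M$.
- If $z<1$, take $m=1$, $\pi=2a$ and $w=z/\lambda$. Then $S<1+4a\sqrt z=1+2h<M$.

In both cases $\lambda(1-mw)\ge\Lambda$ and $\pi m\Psi(\lambda w)=2az$. By (16),
$$
\mathfrak L\ge\Psi(\Lambda)+2az-(\Lambda+z)a=2q_++\frac{h^2}{4a}.
$$

**The second bound.** Let $\Lambda\ge2$. If $h>\sqrt\Lambda/4$, the claim follows from the first bound and $a\le1/4$.

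Otherwise take $\lambda=\Lambda$, $w=1/\Lambda$ and $\bar m=h\sqrt\Lambda$. Then $m\le\lceil\Lambda/4\rceil\le\Lambda/2$, and (17) gives $S<M$. The derivative bound gives
$$
\Psi(\Lambda)-\Psi(\Lambda-m)\le-\log(1-m/\Lambda)\le(2\log2)\,m/\Lambda\le m\log2 .
$$
By (16), $\mathfrak L\ge2q_++(1-\log2)\bar m\ge2q_++h\sqrt\Lambda/4$. ∎

### A.5 Proof of Theorem 4.4

The lower bound is Theorem 4.3. For the upper bound, note that $2q_+=1-a$. The sublevel set $C_t=\{y:\widehat p(y\mid x)\ge Ut\}$ contains $y$ with probability $\min(1,\widehat p(y\mid x)/t)$.

Put $c=1/V(X)\in(0,1]$, $a'=a-3\epsilon_n$ and $h'=\sqrt{M+\epsilon_n}-1$, with $\epsilon_n$ small enough that $a'>0$. By continuity, there is a $t>0$ with $\mathbb E(1-c/t)_+=a'$.

At each $x$, we have $\widehat p\ge c$ on a subset of $[f(x)-\frac12,f(x)+\frac12]$ of measure $1-b$. Hence $\mathrm{Miss}(C_t)\le a'+\epsilon_n=a-2\epsilon_n$, and Lemma 4.1 gives $\widehat C\subseteq C_t$.

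Split $\widehat p$ into the constant $c$ on that subset and a nonnegative remainder of mass at most $1-c+b$. Writing $\Delta=1-\mathbb Ec$, we obtain
$$
\mathrm{Len}(C_t)\le\mathbb E\min(1,c/t)+\frac{\Delta+\epsilon_n}t=1-a'+\frac{\Delta+\epsilon_n}t. \tag{18}
$$
Since $(1-c/t)_+\le t/(4c)$, we also have $1/t\le(M+\epsilon_n)/(4a')$.

It remains to bound $\Delta/t$. Let
$$
r=\mathbb P(c<t),\qquad A=\mathbb E[c;\,c<t]=t(r-a'),\qquad B=\mathbb E[c;\,c\ge t].
$$
By Cauchy–Schwarz, $(1+h')^2\ge\mathbb E[1/c]\ge r^2/A+(1-r)^2/B$, where the last term is omitted if $r=1$. Since $(A+\Delta)+B=1$, a second application gives
$$
1+h'\ge r\sqrt{1+\Delta/A}+1-r .
$$
Therefore
$$
\frac\Delta t\le(r-a')\left(\frac{2h'}r+\frac{h'^2}{r^2}\right)\le2h'+\frac{h'^2}{4a'} .
$$
Substitute this into (18) and let $\epsilon_n\to0$. ∎

### A.6 Proof of Theorem 4.5

**Step 1: breakdown.** Suppose that $\kappa>(4k-2)a$. Take $m=2k-1$, $w=1/(2k)$ and
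$$
2a<\pi<\min\{1,\kappa/(2k-1)\}.
$$
Then $S=1+\pi(2k-1)<M$.

Let $D>2\lambda$. A union of $k$ intervals of total length below $\lambda$ meets at most $k$ of the $2k$ windows $[jD-D/4,jD+D/4]$. A longer set costs at least $\lambda$. Hence $\beta(\nu)\ge\frac\lambda2(1-T(D/4))$ when $\nu$ is uniform.

Apply Lemma A.2 and let $D\to\infty$. This gives $\mathfrak L_k\ge\lambda(\pi/2-a)$ for every $\lambda>0$, so $\mathfrak L_k=\infty$.

**Step 2: selection probabilities.** Suppose that $\kappa<(4k-2)a$. For $c\le1$, define
$$
\psi(c)=\frac{4k-1-1/c}{4k-2}\quad\text{if }c>\frac1{4k-1},\qquad\psi(c)=0\quad\text{otherwise}.
$$
This function takes values in $[0,1]$, is nondecreasing, and is $5k$-Lipschitz. It satisfies $1-\psi(1/V)\le(V-1)/(4k-2)$.

Let $c_1,c_2,\dots$ be positive numbers with sum one, and suppose that $n$ of them have $\psi(c_i)>0$. The reciprocals of these $n$ numbers sum to at least $n^2$. Since $n$ is an integer,
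$$
\sum_i\psi(c_i)\le\frac{n(4k-1-n)}{4k-2}\le\frac{2k(2k-1)}{4k-2}=k. \tag{19}
$$

**Step 3: the centers.** Fix $z>0$ and an integer $J\ge1$. At each $x$, take the quantiles of $\widehat p(\cdot\mid x)$ at levels $(j-\frac12)/J$, $1\le j\le J$. Split them into groups at every gap larger than $2z$. Let $c_i$ be the fraction of the points in group $i$.

Place half-open segments of lengths $\psi(c_i)$ end to end, starting at zero. By (19), they fit in $[0,k]$. Select each group whose segment contains one of $U,U+1,\dots,U+k-1$. At most $k$ groups are selected, and group $i$ is selected with probability $\psi(c_i)$.

The centers are the leftmost points of the selected groups, or the single point $0$ if no group is selected. The score is the distance from $y$ to the nearest center.

**Step 4: coverage.** The window $[f(x)-z,f(x)+z]$ has $\widehat p$-mass at least $1/V-T(z)-b$. It therefore contains a fraction at least $1/V-T(z)-b-1/J$ of the quantile points, and these all lie in one group. If that group is selected, some center is within $2zJ-z$ of $f(x)$.

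By the properties of $\psi$ and (2), the sublevel set $C$ of radius $2zJ$ satisfies
$$
\mathrm{Miss}(C)\le\frac{\kappa+\epsilon_n}{4k-2}+5k\left(T(z)+\epsilon_n+\frac1J\right)+T(z).
$$
Choose $z$ and $J$, depending only on $g,k,\kappa,a$, so that the right side is at most $a-2\epsilon_n$ for all small $\epsilon_n$. Lemma 4.1 then gives $\widehat C\subseteq C$. Hence $\mathfrak L_k\le4kzJ<\infty$. ∎
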